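# A rank obstruction to Nesterov-Todd reformulations: power lower bounds for approximate lifts over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The iteration bound of a full Nesterov-Todd step method depends on the rank of the underlying symmetric cone and not on its dimension. We ask whether every convex body can be modelled to accuracy $\epsilon$ over a symmetric cone of rank polylogarithmic in $1/\epsilon$, when any number of auxiliary variables is allowed. The answer is negative. For fixed $n\ge 30$ and $\epsilon\to0$, the normalized nonnegative quartic forms in $n+1$ variables require rank $\Omega(\epsilon^{-(\lfloor n/3\rfloor-9)/8})$. Rank $O(\epsilon^{-n/4})$ suffices, so the exponent is of order $n$. The same lower bound holds for the separable states on $\mathbb C^{n+1}\otimes\mathbb C^{n+1}$. In particular, no semidefinite hierarchy for these sets converges faster than a power of its size.

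**Keywords:** Symmetric cone optimization, Circular cone, Euclidean Jordan algebra, Approximate lifts, Nonnegative polynomials

**2020 Mathematics Subject Classification:** 90C22, 90C51, 17C20, 52A27

## 1. Introduction

Symmetric cone optimization (SCO) is the minimization of a linear function over $K\cap L$, where $L$ is an affine subspace and $K$ is the cone of squares of a Euclidean Jordan algebra. Examples of such cones are the positive semidefinite matrices of order $r$, which have rank $r$, and the circular cones
$$\mathcal Q_\theta^d=\{(x_0;\bar x)\in\mathbb R^d:\ x_0\ge\cot(\theta)|\bar x|\},\qquad 0<\theta<\tfrac\pi2,$$
which have rank two in every dimension $d\geq 2$.

A *lift of rank $r$* is a description of a set as $\pi(K\cap L)$, where $K$ is a symmetric cone of rank $r$ and $\pi$ is affine. For a compact convex set $\mathcal C$, let $\operatorname{rk}(\mathcal C,\epsilon)$ be the least rank of a lift of a set within Hausdorff distance $\epsilon$ of $\mathcal C$. Equivalently, the lift must give the optimal value of every unit linear objective over $\mathcal C$ with error at most $\epsilon$. No restriction is placed on the dimension of $K$, on its inner product, or on the size of the data.

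The primal-dual interior-point methods (IPMs) of Nesterov and Todd (NT) [22] apply to self-scaled cones. Güler [14] identified these with the symmetric cones, and Faybusovich [10] developed the Jordan-algebraic analysis. From a well-centered start, full NT-steps reduce the duality gap by a constant factor in $O(\sqrt r)$ iterations; see Wang et al. [25]. Alzalg [1] described the inner product under which a circular cone is symmetric. Kheirfam [17] used it to obtain a full NT-step method for a product of $N$ circular cones, with a factor $\sqrt N$ that involves neither the dimensions nor the angles. Approximation widens the scope of these methods considerably. Ben-Tal and Nemirovski [2] approximated a fixed second-order cone by polyhedral lifts of size $O(\log(1/\epsilon))$, and Fawzi et al. [9] found rapidly converging semidefinite approximations of the matrix logarithm.

Several obstructions are also known. Fawzi [7] and Saunderson [23] proved limits on exact lifts over products of second-order cones. Scheiderer [24] disproved the Helton-Nie conjecture, showing that cones of nonnegative forms have no exact semidefinite lift outside Hilbert's cases. Fawzi [8] proved a corresponding result for separable states. These theorems leave open the possibility of approximations as efficient as those of [2]. The lower bounds of Lee et al. [19], and the recent ones in [12, 18, 26], address sets of growing dimension. The counting argument of Briët et al. [4] applies to generic sets, and it needs a bound on the dimension of the lift, which the rank does not provide.

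This leads to the question of how far the approach of [17] can reach. Does every fixed convex body satisfy $\operatorname{rk}(\mathcal C,\epsilon)\le(\log(1/\epsilon))^{O(1)}$? We answer it using three standard bodies. Let $S^n$ be the unit sphere of $\mathbb R^{n+1}$, and put
$$\begin{aligned}
\mathcal M_n&=\operatorname{conv}\{u^{\otimes4}:u\in S^n\},\\
\mathcal P_n&=\{p:\ p\text{ is a nonnegative quartic form on }\mathbb R^{n+1}\text{ with mean }1\text{ on }S^n\},\\
\mathcal S_n&=\operatorname{conv}\{uu^*\otimes vv^*:\ u,v\in\mathbb C^{n+1},\ |u|=|v|=1\}.
\end{aligned}$$
For fixed $n\ge30$ and all small $\epsilon$, we prove that
$$c_n\,\epsilon^{-(\lfloor n/3\rfloor-9)/8}\ \le\ \operatorname{rk}(\mathcal C,\epsilon)\ \le\ C_n\,\epsilon^{-n/4},\qquad \mathcal C=\mathcal M_n,\ \mathcal P_n.$$
The lower bound also holds for $\mathcal S_n$. As far as we know, no lower bound by a power of $1/\epsilon$ was previously available for any fixed semialgebraic set, even for semidefinite lifts. For comparison with the upper bound, the analysis of the sum-of-squares hierarchy by Fang and Fawzi [5] gives rank $O(\epsilon^{-n/2})$.

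A lift produces a function with values in $K$. If the rank is small, averaging along random directions makes this function slowly varying. We then remove slowly varying squares from it, so that the remainder is small and *still lies in $K$*. The two operations can therefore be repeated. Three rounds contradict the existence of a positive quartic that is not a sum of squares.

The passage from lifts to factorizations is due to Gouveia et al. [13], and the rescaling in Lemma 2 adapts that of [4]. Testing a factorization against a functional that is positive on simple squares is the strategy of [19]. A decomposition of a smoothed matrix function on the Boolean cube into a square and a small positive remainder appears in [26]. The averaging estimate is the usual Fourier argument for projections [20].

Section 2 collects the facts about symmetric cones and lifts. Section 3 constructs the lifts for the upper bound. Section 4 analyzes arbitrary lifts, and Section 5 gives the main theorem and its consequences.

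Throughout, $|\cdot|$ is the Euclidean norm. The letters $c_0$ and $C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $n$. A bounded function on $\mathbb R^d$ has *bandwidth $a$* if its distributional Fourier transform is supported in $\{|\xi|\le a\}$. Bandwidths add under multiplication. For a kernel $f$ on $\mathbb R^d$ and $a>0$, we write $f_a(x)=a^df(ax)$.

## 2. Algebraic properties of symmetric cones and associated lifts

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We use the inner product $\langle X,Y\rangle=\operatorname{tr}(X\circ Y)$ and its norm $\|\cdot\|$. We write $X\preceq Y$ if $Y-X\in K$. The following facts are standard [6].

(i) The cone $K$ is self-dual. Each face of $K$ is the cone of squares of a subalgebra of rank at most $r$, whose trace is the restriction of $\operatorname{tr}$.

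(ii) For $W\in\operatorname{int}K$, the quadratic representation $P(W^{1/2})$ is a self-adjoint automorphism of $K$. It maps $e$ to $W$, multiplies determinants by $\det W$, and has inverse $P(W^{-1/2})$.

(iii) If $p$ is a real polynomial, then $X\mapsto p(X)$ is a polynomial map of degree at most $\deg p$. It applies $p$ to the eigenvalues of $X$ and keeps the Jordan frame.

(iv) We have $\|e\|=\sqrt r$ and $-\|X\|e\preceq X\preceq\|X\|e$. If $0\preceq X\preceq Y$, then $\|X\|\le\|Y\|\le\operatorname{tr}Y$.

In a lift, we may replace $K$ by its smallest face containing $K\cap L$, and intersect $L$ with the span of that face. We therefore assume that $L$ meets $\operatorname{int}K$.

**Lemma 1.** *An affine function $h$ is nonnegative on $\pi(K\cap L)$ if and only if there are $Y\in K$ and $\gamma\ge0$ such that*
$$h(\pi(X))=\langle X,Y\rangle+\gamma\qquad\text{for all }X\in L.$$

*Proof.* Sufficiency follows from self-duality. Conversely, the problem of minimizing $h\circ\pi$ over $K\cap L$ is strictly feasible and has a finite value $\gamma\ge0$. By conic duality [3, Theorem 2.4.1], its dual attains the same value. An optimal dual slack is the required $Y$. □

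**Lemma 2.** *Let $\mathcal X\subset K$ be finite and nonempty, and let $\mathcal Y\subset K$. Suppose that $\langle X,Y\rangle\le\beta$ on $\mathcal X\times\mathcal Y$. Then the elements of $\mathcal X$ and $\mathcal Y$ can be replaced by elements of $K$, without changing these inner products, so that $\|X\|\le r$ and $\operatorname{tr}Y\le\beta$.*

*Proof.* Pass to the smallest face containing $\mathcal X$, and project $\mathcal Y$ orthogonally onto its span. The projections lie in the face by (i). If the face is $\{0\}$, we are done. We may thus assume that $\operatorname{conv}\mathcal X$ meets $\operatorname{int}K$.

Let $W$ maximize the determinant on $\operatorname{conv}\mathcal X$. Put $X'=P(W^{-1/2})X$ and $Y'=P(W^{1/2})Y$. The inner products are unchanged, and $\operatorname{tr}Y'=\langle W,Y\rangle\le\beta$. The point $e$ maximizes the determinant on the convex hull of the elements $X'$. Differentiating at $e$ gives $\operatorname{tr}(X'-e)\le0$. Hence $\|X'\|\le\operatorname{tr}X'\le r$. □

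## 3. A semidefinite lift for quartics

The construction covers the sphere by small caps and uses one moment matrix for each cap.

### 3.1. Matching three moments

The following lemma is a moment counterpart of the completion of squares used by Fefferman and Phong [11].

**Lemma 3.** *Let $\Lambda$ be a linear functional on the polynomials of degree at most four on $\mathbb R^n$. Suppose that $\Lambda$ is nonnegative on squares, $\Lambda(1)=1$ and $\Lambda(|x|^4)\le\delta^4$. Then there is a random vector $\zeta$ whose moments of degree at most three equal those of $\Lambda$, and whose moments of degree four differ from those of $\Lambda$ by at most $C\delta^4$.*

*Proof.* Since $|x|^4=\sum_{i,j}(x_ix_j)^2$, the Cauchy-Schwarz inequality bounds every moment of $\Lambda$ of degree $d\le4$ by $\delta^d$ in absolute value. It is therefore enough to match the moments of degree at most three while keeping $\mathbb E|\zeta|^4\le C\delta^4$.

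Translate by the mean, which has norm $O(\delta)$, and rotate. We may then assume that the mean is zero, the covariance is $\Sigma=\operatorname{diag}(\sigma_i^2)$, and $\Lambda(|x|^4)\le C\delta^4$. By Cauchy-Schwarz,
$$\sigma_i\le C\delta,\qquad |\Lambda(x_ix_jx_k)|\le C\delta^2\min\{\sigma_i,\sigma_j,\sigma_k\}.$$
Apply the identity $24abc=\sum_{s,t=\pm1}st(a+sb+tc)^3$ to each entry of the third-moment tensor. This writes the tensor as $\sum_{\nu=1}^J t_\nu v_\nu^{\otimes3}$, where $J$ depends only on $n$ and each $v_\nu$ is a signed sum of three coordinate vectors. If $s_\nu$ is the least of the three corresponding $\sigma_i$, then
$$|t_\nu|\le C\delta^2s_\nu,\qquad s_\nu^2v_\nu v_\nu^T\preceq9\Sigma.$$
Discard the terms with $s_\nu=0$, and put $\beta_\nu=s_\nu^2/(9J)$. Let $\zeta_\nu$ be the mean-zero random variable supported on the two roots of $z^2-(t_\nu/\beta_\nu)z-\beta_\nu$. These roots have opposite signs. The quadratic equation gives
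$$\mathbb E\zeta_\nu^2=\beta_\nu,\qquad\mathbb E\zeta_\nu^3=t_\nu,\qquad\mathbb E\zeta_\nu^4=\beta_\nu^2+t_\nu^2/\beta_\nu\le C\delta^4.$$
Take these variables independent. Let $g$ be an independent centered Gaussian vector with covariance $\Sigma-\sum_\nu\beta_\nu v_\nu v_\nu^T\succeq0$. Second and third moments add for independent centered vectors, so $\zeta=g+\sum_\nu\zeta_\nu v_\nu$ has the required properties. □

### 3.2. The lift

**Lemma 4.** *For every $n\ge1$, both $\operatorname{rk}(\mathcal M_n,\epsilon)$ and $\operatorname{rk}(\mathcal P_n,\epsilon)$ are $O(\epsilon^{-n/4})$ as $\epsilon\to0$. The lifts can be chosen semidefinite.*

*Proof.* Identify symmetric 4-tensors with linear functionals on quartic forms, so that $u^{\otimes4}$ is evaluation at $u$. For $a\in S^n$, write $u=u_aa+u_\perp$ with $u_\perp\perp a$. For small $\delta$, choose a set $\mathcal N\subset S^n$ of size $O(\delta^{-n})$ such that every $u\in S^n$ satisfies $|u_\perp|\le\delta|u_a|$ for some $a\in\mathcal N$.

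Let $\mathcal M'$ consist of the sums $\Lambda=\sum_{a\in\mathcal N}\Lambda_a$ such that
$$\Lambda_a\text{ is nonnegative on squares},\qquad \Lambda_a(|u_\perp|^4)\le\delta^4\Lambda_a(u_a^4),\qquad\Lambda(|u|^4)=1.$$
Each $\Lambda_a$ is determined by its moment matrix, which has order $\binom{n+2}2$. Thus $\mathcal M'$ has a semidefinite lift of rank $O(\delta^{-n})$. It clearly contains $\mathcal M_n$.

Take $\Lambda\in\mathcal M'$ and put $w_a=\Lambda_a(u_a^4)$. Both $|u|^4-u_a^4$ and $2u_a^4+2|u_\perp|^4-|u|^4$ are sums of squares. Hence $\sum_aw_a\le1$, and $w_a=0$ implies $\Lambda_a=0$. If $w_a>0$, apply Lemma 3 to $\Lambda_a/w_a$ in the chart $u_a=1$. This gives a tensor $w_a\mathbb E(a+\zeta)^{\otimes4}$ within $C\delta^4w_a$ of $\Lambda_a$.

Summing over $a$, we obtain an element $\Lambda'$ of the cone generated by $\mathcal M_n$ within $C\delta^4$ of $\Lambda$. Since $\Lambda'(|u|^4)=1+O(\delta^4)$, normalization gives a point of $\mathcal M_n$ within $C\delta^4$ of $\Lambda$.

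Next, let $\mathcal P'$ be the set of quartic forms $p$ of mean one such that $\Lambda(p)\ge0$ for all $\Lambda\in\mathcal M'$. Then $\mathcal P'\subset\mathcal P_n$. For $p\in\mathcal P_n$ and a suitable $C$, the form $(p+C\delta^4|u|^4)/(1+C\delta^4)$ belongs to $\mathcal P'$. The two sets are therefore at distance $O(\delta^4)$. In Lemma 1, the pair $(Y,\gamma)$ determines $p$ linearly, because $\mathcal M_n$ spans the tensor space. Hence $\mathcal P'$ has a semidefinite lift of rank at most one more than that of $\mathcal M'$.

Taking $\delta=c_0\epsilon^{1/4}$ finishes the proof. □

## 4. Analysis of arbitrary lifts

From now on,
$$n\ge30,\qquad \ell=\lfloor n/3\rfloor-1,\qquad \alpha=\frac{\ell-8}{8}=\frac{\lfloor n/3\rfloor-9}8.$$
By Hilbert's theorem [16], some nonnegative quartic form on $\mathbb R^4$ is not a sum of squares. The cone of sums of squares is closed, so we may fix such a form $q$ that is positive away from the origin. Put $\bar q(z)=q(1,z)$ for $z\in\mathbb R^3$.

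### 4.1. A measure that is positive on slowly varying squares

**Lemma 5.** *There are $m\in(0,1]$ and a finite signed measure $\mu$ on $\mathbb R^3$, with $\int|z|^5d|\mu|<\infty$, such that*
$$\int\bar q\,d\mu=-3,\qquad\int g^2d\mu\ge0$$
*for every bounded real function $g$ of bandwidth $m$.*

*Proof.* Separate $\bar q$ from the sums of squares of polynomials of degree at most two. Add to the separating functional a small multiple of integration over the unit ball. We obtain a functional $\lambda$ with
$$\lambda(\bar q)<0,\qquad\lambda(p^2)\ge c_0\|p\|_\infty^2\quad(\deg p\le2),$$
where the supremum norm is taken on the unit ball. Represent $\lambda$ by a finite signed measure on that ball.

Let $\phi$ be a Schwartz function on $\mathbb R^3$ whose Fourier transform equals one near the unit ball. If $g$ has bandwidth $m\le1$, then $g=g*\phi_m$. Put $\omega(z)=m^3(1+m|z|)^{-9}$. For every third derivative of $g$ and every $|z|\le1$,
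$$|\partial^3g(z)|\le Cm^3\int|g|\,\omega,\qquad\text{and hence}\qquad|\partial^3g(z)|^2\le Cm^6\int g^2\omega.$$
Write $g=p+h$, where $p$ is the Taylor polynomial of degree two at the origin. Then
$$\int g^2d\lambda\ \ge\ c_0\|p\|_\infty^2-C\|p\|_\infty\|h\|_\infty-C\|h\|_\infty^2\ \ge\ -C'\|h\|_\infty^2\ \ge\ -C_1m^6\int g^2\omega,$$
with $C_1$ independent of $m$. Thus $\mu=\lambda+C_1m^6\omega\,dz$ is nonnegative on all these squares, and it has a finite fifth absolute moment.

Since $\int\bar q\,\omega\le Cm^{-4}$, we have $\int\bar q\,d\mu\le\lambda(\bar q)+Cm^2$. This is negative for small $m$. Multiply $\mu$ by a positive constant to make it $-3$. □

Fix $m$ and $\mu$. Let $\mathcal O$ be the set of $3\times n$ matrices with orthonormal rows. A bounded continuous function $G:\mathbb R^n\to V$ is called *$\mu$-positive* if
$$\int G(x+A^Tz)\,d\mu(z)\succeq0\qquad\text{for all }x\in\mathbb R^n,\ A\in\mathcal O.$$
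Sums and averages of translates of $\mu$-positive functions are $\mu$-positive.

### 4.2. Removing squares with a positive remainder

We begin with a scalar identity.

**Lemma 6.** *For every even $j\ge2$ there are real polynomials $p_1,p_2,\rho$, with $\deg p_1,\deg p_2\le j/2$, such that*
$$t=p_1(t)^2+p_2(t)^2+\rho(t),\qquad0\le\rho\le j^{-2}\ \text{ on }[0,1].$$

*Proof.* Let $\tau_j$ be the Chebyshev polynomial of degree $j$, and put $\rho(t)=(1-\tau_j(1-2t))/(2j^2)$.

If $t=\sin^2\vartheta$, then $\rho(t)=j^{-2}\sin^2(j\vartheta)$, which lies between $0$ and $\min\{t,j^{-2}\}$. If $t=-\sinh^2\vartheta$, then $\rho(t)=-j^{-2}\sinh^2(j\vartheta)\le t$. If $t\ge1$, then $\rho(t)\le0$ because $j$ is even.

Thus $t-\rho(t)$ is nonnegative on $\mathbb R$ and has degree $j$. It is therefore a sum of two squares of the stated degrees. □

Fix real even Schwartz functions $\chi$ and $\varphi$ on $\mathbb R^n$ such that $\chi$ has bandwidth one, $\int\chi^4=1$, and $\hat\varphi=1$ near $\{|\xi|\le3\}$. Put
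$$k=\|\varphi\|_\infty\,(\chi^2*\chi^2).$$
This is a nonnegative Schwartz function. In the rest of this section, *periodic* means periodic with period $T\ge1$ in every coordinate.

In the next lemma, the remainder is bounded by a local average of $F$ itself, in the order of $K$. Neither the rank nor the dimension of $K$ enters.

**Lemma 7.** *Let $j\ge2$ be even and let $D=m/(2j)$. Every periodic function $F:\mathbb R^n\to K$ of bandwidth $D$ can be written as $F=G+H$, where $G$ and $H$ are periodic of bandwidth $2m$, the function $G$ is $\mu$-positive, and*
$$0\preceq H\preceq F,\qquad H\preceq j^{-2}\,k_D*F.$$

*Proof.* We may assume that $F\ne0$ and that no proper face of $K$ contains all values of $F$. For $b\in\mathbb R^n$, put
$$\chi^b(x)=\chi(D(x-b)),\qquad F^b=(\chi^b)^2F,\qquad W^b=\|\varphi\|_\infty D^n\int F^b(x)\,dx.$$
The function $F^b$ has bandwidth $3D$, so $F^b=\varphi_D*F^b$. Its values lie in $K$, and $\varphi_D\le\|\varphi\|_\infty D^n$. Therefore
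$$0\preceq F^b(x)\preceq W^b\qquad\text{for all }x.$$

Suppose that $Y\in K$ and $\langle W^b,Y\rangle=0$. Then the trigonometric polynomial $\langle F,Y\rangle$ vanishes on an open set, and hence everywhere. This forces $Y=0$. Thus $W^b\in\operatorname{int}K$, and $U^b=P((W^b)^{1/2})$ is an automorphism of $K$ that depends continuously on $b$.

Set $f^b=(U^b)^{-1}F^b$, so that $0\preceq f^b\preceq e$. With the polynomials of Lemma 6, define
$$G^b=U^b\big(p_1(f^b)^2+p_2(f^b)^2\big),\qquad H^b=U^b\rho(f^b).$$
Then $F^b=G^b+H^b$, $G^b\succeq0$ and $0\preceq H^b\preceq j^{-2}W^b$.

For $Y\in K$, the quadratic form $v\mapsto\langle U^b(v^2),Y\rangle$ is nonnegative on $V$, so it is a sum of squares of linear forms. Consequently, $(\chi^b)^2\langle G^b,Y\rangle$ is a finite sum of squares of bounded functions of bandwidth
$$(3j/2+1)D\le2jD=m.$$
Restriction to a plane $z\mapsto x+A^Tz$ does not increase the bandwidth. By Lemma 5 and self-duality, $(\chi^b)^2G^b$ is $\mu$-positive.

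Now put
$$G=D^n\int(\chi^b)^2G^b\,db,\qquad H=D^n\int(\chi^b)^2H^b\,db.$$
Both integrands lie between $0$ and $(\chi^b)^4F$, so the integrals converge boundedly. Since $D^n\int(\chi^b)^4db=1$, we have $G+H=F$ and $0\preceq H\preceq F$. The construction commutes with translations, so $G$ and $H$ are periodic. By Fubini's theorem, $G$ is $\mu$-positive and has bandwidth $2m$. Then $H=F-G$ also has bandwidth $2m$. Finally,
$$H(x)\preceq j^{-2}D^n\int\chi^b(x)^2W^b\,db=j^{-2}(k_D*F)(x).\qquad\square$$

### 4.3. Averaging along random directions

Lemma 7 increases the bandwidth. Averaging reduces it again, at the price of a small error. Put $\Omega=[-T/2,T/2)^n$ and
$$\|H\|_2^2=T^{-n}\int_\Omega\|H(x)\|^2dx.$$
By an *averaging operator* we mean an operator
$$(\mathcal AH)(x)=2^{-\ell}\int_{[-1,1]^\ell}H(x+t_1d_1+\dots+t_\ell d_\ell)\,dt,$$
whose directions $d_1,\dots,d_\ell\in\mathbb R^n$ have length $T/(8n)$. These operators preserve the order, commute with convolutions, and do not increase $\|\cdot\|_2$.

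**Lemma 8.** *Let $0<D\le M$, and let $H:\mathbb R^n\to K$ be periodic of bandwidth $M$. There are an averaging operator $\mathcal A$, a periodic function $F:\mathbb R^n\to K$ of bandwidth $D$, and a continuous periodic scalar function $y\ge0$ such that*
$$\mathcal AH\preceq F\preceq\mathcal AH+ye,\qquad\|y\|_2\le CT^{-\ell/2}\|H\|_2.$$
*Here $C$ depends only on $n$, $D$ and $M$.*

*Proof.* Choose the directions independently and uniformly on the sphere of radius $T/(8n)$. At frequency $\xi$, the operator $\mathcal A$ has multiplier
$$a(\xi)=\prod_{i=1}^\ell\frac{\sin(\xi^Td_i)}{\xi^Td_i}.$$
For $\xi\neq0$, the variable $\xi^Td_i$ has density at most $C/(T|\xi|)$. Since $(\sin t/t)^2$ is integrable, independence gives
$$\mathbb E\,a(\xi)^2\le C(T|\xi|)^{-\ell}.$$
Write $\mathcal AH=F_0+E$, where $F_0$ contains the Fourier terms with $|\xi|\le D$. By Parseval's identity, some choice of directions satisfies
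$$\|E\|_2\le CT^{-\ell/2}\|H\|_2.$$

Let $\psi$ be the convolution of $(\chi^2)_{D/2}$ with $(1+|x|)^{-n-1}$. It is integrable, has bandwidth $D$, and is bounded below by a positive multiple of $(1+|x|)^{-n-1}$. After multiplying it by a constant, we may assume that $\psi\ge|\varphi_M|$.

Put $y_0=\psi*\|E(\cdot)\|$. This function has bandwidth $D$, and $\|y_0\|_2\le C\|E\|_2$. Since $E=\varphi_M*E$, we have $\|E(x)\|\le y_0(x)$. Hence $-y_0e\preceq E\preceq y_0e$. Take $F=F_0+y_0e$ and $y=2y_0$. □

### 4.4. Three rounds

Let $\mathcal B$ be the set of real $4\times(n+1)$ matrices of operator norm at most one.

**Lemma 9.** *There are $c_0,\epsilon_0>0$, depending only on $n$, with the following property. Let $0<\epsilon\le\epsilon_0$, and let $K$ be a symmetric cone of rank $r$. If maps $X^0:S^n\to K$ and $Y^0:\mathcal B\to K$ satisfy*
$$\big|\langle X^0(u),Y^0(B)\rangle-q(Bu)\big|\le\epsilon\qquad(u\in S^n,\ B\in\mathcal B),\tag{1}$$
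*then $r\ge c_0\epsilon^{-\alpha}$. No regularity of the maps is assumed.*

*Proof.* **Step 1: choice of constants.** Fix a nonnegative Schwartz function $\kappa$ on $\mathbb R^n$ with bandwidth one and integral one. By Lemma 5, we can choose $M\ge2$ so large that
$$\iint\bar q(z-Av)\,\kappa_M(v)\,dv\,d\mu(z)\le-2\qquad(A\in\mathcal O).\tag{2}$$
For even $j$ and $D=m/(2j)$, put
$$\sigma=j^{-6}\,k_D*k_D*k_D*\kappa_M.$$
Since $\bar q$ has degree four and $D\le1$,
$$\iint\bar q(z-Av)\,\sigma(v)\,dv\,d|\mu|(z)\le Cj^{-6}D^{-4}=16Cm^{-4}j^{-2},$$
where $C$ is independent of $j$. Fix $j$ so large that
$$\iint\bar q(z-Av)\,\sigma(v)\,dv\,d|\mu|(z)\le1\qquad(A\in\mathcal O).\tag{3}$$
Now $M$, $j$ and $D$ depend only on $n$. We shall prove that, for $\epsilon\le1$ and every $T\ge1$,
$$1\le C\big(\epsilon T^4+T^{-1}+rT^{4-\ell/2}\big).\tag{4}$$
This is immediate if $r>T^\ell$, so assume that $r\le T^\ell$.

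**Step 2: a periodic factorization.** For $x\in\Omega$, put $\tilde x=(1,x/T)$ and $X(x)=|\tilde x|^4X^0(\tilde x/|\tilde x|)$. For $A\in\mathcal O$ and $c\in\frac12\Omega$, consider the linear map
$$B(u_0,u')=\big(u_0/T,\ A(u'-u_0c/T)\big).$$
Its norm is at most $\beta=2+\sqrt n$. Put $Y(A,c)=\beta^4Y^0(B/\beta)$. By (1) and homogeneity,
$$\big|\langle X(x),Y(A,c)\rangle-T^{-4}\bar q(A(x-c))\big|\le C\epsilon\qquad(x\in\Omega).\tag{5}$$
The polynomials in (5) are equicontinuous on $\Omega$. By sampling $X$ on a sufficiently fine grid, we may assume that it is constant on each of finitely many cells, at the cost of increasing $C$. Extend $X$ periodically.

All the inner products in (5) are at most $C$. By Lemma 2, we may also assume that
$$\|X(x)\|\le r,\qquad\operatorname{tr}Y(A,c)\le C.\tag{6}$$

**Step 3: iteration.** Put $H_0=\kappa_M*X$. For $i=1,2,3$, apply Lemma 8 to $H_{i-1}$ to obtain $\mathcal A_i$, $F_i$ and $y_i$. Then apply Lemma 7 to write $F_i=G_i+H_i$. The process can continue because $H_i$ takes values in $K$ and has bandwidth $2m\le M$.

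We have $\|H_0\|_2\le r$. By (iv) and the assumption $r\le T^\ell$,
$$\|H_i\|_2\le\|F_i\|_2\le\|H_{i-1}\|_2+\sqrt r\,\|y_i\|_2\le C\|H_{i-1}\|_2.$$
Hence $\|y_i\|_2\le CrT^{-\ell/2}$ for all three indices.

Put $Z_i=F_i-\mathcal A_iH_{i-1}$. Then
$$\mathcal A_iH_{i-1}=G_i+H_i-Z_i,\qquad0\preceq Z_i\preceq y_ie,\qquad H_i\preceq j^{-2}k_D*(\mathcal A_iH_{i-1}+y_ie).$$
Define
$$\bar X=\mathcal A_3\mathcal A_2\mathcal A_1X,\qquad G=\mathcal A_3\mathcal A_2G_1+\mathcal A_3G_2+G_3,\qquad Z=\mathcal A_3\mathcal A_2Z_1+\mathcal A_3Z_2+Z_3.$$
Successive substitution gives
$$\kappa_M*\bar X=G+H_3-Z,\qquad H_3+Z\preceq\sigma*\bar X+ye.\tag{7}$$
Here $G$ is $\mu$-positive and $H_3,Z\succeq0$. The function $y\ge0$ is a sum of convolutions of the $y_i$ with positive measures of bounded mass. Thus $\|y\|_2\le CrT^{-\ell/2}$.

**Step 4: choice of the quartic.** The three averaging operators use $3\ell\le n-3$ directions. Choose $A\in\mathcal O$ that annihilates all of them. The mean of $y$ over a period is at most $\|y\|_2$. Averaging over $c\in\frac12\Omega$ therefore gives a point $c$ with
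$$\int y(c+A^Tz)\,d|\mu|(z)\le CrT^{-\ell/2}.\tag{8}$$
Let $Y=Y(A,c)$. We claim that
$$\big|\langle\bar X(c+v),Y\rangle-T^{-4}\bar q(Av)\big|\le C\big(\epsilon+T^{-5}|v|^5\big)\qquad(v\in\mathbb R^n).\tag{9}$$
Every translation in the definition of $\bar X$ has length at most $T/8$ and lies in $\ker A$. If $|v|<T/8$, all the translated points lie in $\Omega$, so (9) follows from (5). If $|v|\ge T/8$, the inner product is at most $C$ and the polynomial term is at most $CT^{-4}|v|^4$. Both are bounded by $CT^{-5}|v|^5$. This proves the claim.

**Step 5: comparison.** Evaluate (7) at $c+A^Tz$, pair it with $Y$, and integrate against $\mu$. The contribution of $G$ is nonnegative. By (6) and (8),
$$\int\big\langle(\kappa_M*\bar X)(c+A^Tz),Y\big\rangle\,d\mu(z)\ \ge\ -\int\big\langle(\sigma*\bar X)(c+A^Tz),Y\big\rangle\,d|\mu|(z)-CrT^{-\ell/2}.$$
The kernels $\kappa_M$, $\sigma$ and the measure $|\mu|$ have finite fifth moments. By (9) and (2), the left side is at most
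$$-2T^{-4}+C(\epsilon+T^{-5}).$$
By (9) and (3), the right side is at least
$$-T^{-4}-C\big(\epsilon+T^{-5}+rT^{-\ell/2}\big).$$
This proves (4).

Finally, take $T=(3C\epsilon)^{-1/4}$, with $C$ as in (4). For small $\epsilon$ we have $T\ge\max\{1,3C\}$, and (4) gives
$$r\ge\frac{T^{\ell/2-4}}{3C}=c_0\epsilon^{-(\ell-8)/8}.\qquad\square$$

## 5. Complexity of symmetric cone reformulations

It remains to find the factorization (1) in a lift of each of the three bodies.

**Theorem 1.** *Let $n\ge30$ and $\alpha=(\lfloor n/3\rfloor-9)/8$. There are $c_n,C_n,\epsilon_n>0$ such that, for $0<\epsilon\le\epsilon_n$,*
$$c_n\epsilon^{-\alpha}\le\operatorname{rk}(\mathcal C,\epsilon)\le C_n\epsilon^{-n/4}\qquad\text{for }\mathcal C=\mathcal M_n\text{ and }\mathcal C=\mathcal P_n,$$
*and*
$$c_n\epsilon^{-\alpha}\le\operatorname{rk}(\mathcal S_n,\epsilon)\le C_n\epsilon^{-2n}.$$

*Proof.* Lemma 4 gives the upper bounds for $\mathcal M_n$ and $\mathcal P_n$. For $\mathcal S_n$, let $a$ range over unit representatives of a $c_0\epsilon$-net of complex projective $n$-space, with $O(\epsilon^{-2n})$ points. The sums $\sum_aaa^*\otimes W_a$, with $W_a\succeq0$ and $\sum_a\operatorname{tr}W_a=1$, give the required lift.

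For the lower bounds, let $\pi(K\cap L)$ be a lift of rank $r$ within distance $\epsilon$ of $\mathcal C$. For each $\xi\in\mathcal C$, choose $X_\xi\in K\cap L$ with $|\pi(X_\xi)-\xi|\le2\epsilon$. If $h$ is a linear functional of norm at most $C$ that is nonnegative on $\mathcal C$, then $h+C\epsilon$ is nonnegative on $\pi(K\cap L)$. Lemma 1 gives $(Y_h,\gamma_h)\in K\times\mathbb R_+$ with
$$\big|\langle(X_\xi,1),(Y_h,\gamma_h)\rangle-h(\xi)\big|\le3C\epsilon.\tag{10}$$
The cone $K\times\mathbb R_+$ is symmetric of rank $r+1$.

For $\mathcal M_n$, take $\xi=u^{\otimes4}$ and $h(\Lambda)=\Lambda(q\circ B)$. Then $h(\xi)=q(Bu)$.

For $\mathcal P_n$, take $h(p)=p(u)$ and $\xi=(q\circ B)/\beta_B$, where $\beta_B\le C$ is the mean of $q\circ B$ on $S^n$. Multiply $(X_\xi,1)$ by $\beta_B$, and exchange the roles of the two factors. For $B=0$, use the zero factor.

For $\mathcal S_n$, let $\tilde q$ be the symmetric four-linear form of $q$, and consider
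$$\tilde q(z,z,w,w)+t\big(|z|^2|w|^2-(z^Tw)^2\big).$$
On $S^3\times S^3$, the first term is positive near the set $w=\pm z$. The coefficient of $t$ is nonnegative and vanishes only on that set. By compactness, the expression is nonnegative for large $t$.

Write it as $b(zz^T,ww^T)$, where $b$ is bilinear on real symmetric matrices. Then $b$ is nonnegative on pairs of positive semidefinite matrices. For Hermitian $U$ and $W$, the formula
$$h(U\otimes W)=b\big(B(\operatorname{Re}U)B^T,\ B(\operatorname{Re}W)B^T\big)$$
defines a linear functional of bounded norm that is nonnegative on $\mathcal S_n$. Its value at $\xi=uu^T\otimes uu^T$ is $q(Bu)$.

In each case, (10) yields (1) with rank $r+1$ and error $C\epsilon$. Lemma 9 gives $r+1\ge c_0\epsilon^{-\alpha}$. Since $\alpha>0$, the lower bounds follow for small $\epsilon$. □

**Corollary 1.** *Fix $n\ge30$ and one of the bodies $\mathcal M_n,\mathcal P_n,\mathcal S_n$. Consider any lift over $N$ circular cones, of arbitrary dimensions and angles, together with positive semidefinite blocks of total order $s$. Its Hausdorff distance from the body is at least*
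$$c_0\,(2N+s)^{-8/(\lfloor n/3\rfloor-9)}.$$

*Proof.* The lift has rank $2N+s$. Apply Theorem 1, and decrease $c_0$ to cover distances of at least $\epsilon_n$. □

The case $N=0$ covers every semidefinite hierarchy whose feasible sets do not depend on the objective. For $n\ge30$, it turns the nonrepresentability theorems of [8, 24] into power lower bounds whose exponents have the correct order in $n$.

The theorem also separates the NT framework from general barrier methods. Each of the three bodies has a self-concordant barrier with parameter $O(n^4)$ [21], independent of the accuracy. Every self-concordant barrier on a symmetric cone of rank $r$ has parameter at least $r$ [15]. For $n\ge30$, an $\epsilon$-accurate SCO reformulation therefore has a cone with barrier parameter $\Omega(\epsilon^{-\alpha})$, and each of its iterates has $\Omega(\epsilon^{-\alpha})$ coordinates. This is a statement about reformulations of the feasible set. It does not bound the number of iterations taken on a particular objective.

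Our bounds place the exponent for quartics between approximately $n/24$ and $n/4$, and they do not determine it exactly. The lower bound does not cover $n<30$.
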